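\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}

\begin{document}
\title{\bf Optimal Sample Sizes for Testing Independence via Escort Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang proposed a consistent test of independence for large or sparse tables, based on the mutual information of the escort distribution of order $\lambda$. This article determines how many observations any test needs to detect such dependence in an $I\times J$ table with both error probabilities at most $0.1$. For every fixed $\lambda>0$, every shape of table and every sufficiently small amount of dependence $\eps$, a lower bound is proved and a test attaining it is constructed. The bounds agree up to constants when dependence in the escort distribution is measured by squared Hellinger distance, and up to logarithmic factors when it is measured by mutual information. The test uses neither $I$, $J$ nor $\eps$. Order two is the only order with rate $\sqrt{IJ}/\eps$ for all shapes. Above order two, the exponent of the table size depends on the fractional part of $\lambda$.
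\end{abstract}

\section{Introduction and Summary}

Suppose that $n$ independent copies of a pair $(X,Y)$ with distribution $\p=\{p_{i,j}\}$ are tallied in a table with $I$ rows, $J$ columns and $k=IJ$ cells, where $I\geq J\geq 2$. The hypothesis of interest is $H_0:X\perp Y$. For $\lambda>0$, the power escort of $\p$ is
\[
\p^*=\Big\{p_{i,j}^{\lambda}\Big/\sum_{s,t}p_{s,t}^{\lambda}\Big\},
\]
and the generalized mutual information $\MI_\lambda(\p)$ of \cite{Z20} is Shannon's mutual information of $\p^*$. It vanishes exactly under $H_0$. For $\lambda\neq1$ and non-uniform marginals, \cite{ZZ22} derive from it an asymptotically normal statistic $Z_{AB}$. They show that the resulting test is consistent, and they recommend it for large or sparse tables.

Consistency concerns one fixed table. For large tables it leaves two questions open.
\begin{enumerate}
\item How many observations does the best test need to detect $\MI_\lambda(\p)\geq\eps$?
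\item How does this number depend on $\lambda$ and on the shape of the table?
\end{enumerate}

An example shows why the order matters. Let $\lambda>1$ and $I=J$, and let $\p$ be proportional to
\[
\left(\begin{array}{c|ccc}
k^{1/\lambda}&1&\cdots&1\\ \hline
1&1&\cdots&1\\
\vdots&\vdots&&\vdots\\
1&1&\cdots&1
\end{array}\right).
\]
The corner holds about half of the escort mass, and $\MI_\lambda(\p)\to\ln2$ as $k\to\infty$. Under $\p$ itself the corner has probability about $k^{1/\lambda-1}$, so $o(k^{1-1/\lambda})$ observations cannot separate $\p$ from the uniform table. One might expect $k^{1-1/\lambda}$ to be the right rate for every $\lambda\geq2$. It turns out to be right at the integers, and too small by a power of $k$ at all other orders.

The answer is known at $\lambda=1$, the order excluded by the normal test. \cite{DK16} settled the problem for total variation distance. \cite{SST25} showed that, up to logarithmic factors, the sample size for mutual information and for squared Hellinger distance is
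\begin{equation}\label{known}
\min\{I^{3/4}J^{1/4}\eps^{-1},\ I^{2/3}J^{1/3}\eps^{-4/3}\},
\end{equation}
and \cite{S26} removed the logarithms from the Hellinger upper bound. At $\lambda=2$, the upper bound given below is essentially that of the $\ell_2$ test of \cite{CDVV14}. For the remaining orders no optimal rates appear to have been published. The nearest results concern other problems. \cite{AOST17} show that R\'enyi entropy of order $\lambda>1$ takes about $k^{1-1/\lambda}$ observations to estimate at integer orders and nearly $k$ otherwise. \cite{W15} tests uniformity in $\ell_\lambda$ distance, with a gap between the bounds for $2<\lambda<\infty$.

This article answers both questions for every fixed $\lambda>0$ and all small $\eps$, up to constants in Hellinger distance and up to logarithmic factors in mutual information. The optimal test shares one feature with $Z_{AB}$: it is computed without $I$ and $J$. Its level is also controlled at every sample size.

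Section 2 states the lower bound and describes the test. Section 3 compares the orders with one another, and the normal test with the optimum. Section 4 contains remarks and the sources of the techniques. All proofs are in the Appendix.

\section{Toward an Optimal Sample Size}

Throughout, $\lambda$ is fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend on $\lambda$ only. Zero cell probabilities are allowed. Write $H^2(P,P')=\sum(\sqrt{P}-\sqrt{P'})^2$ and
\[
\Delta_\lambda(\p)=\min\{H^2(\p^*,\mathbf q):\ \mathbf q\text{ is a product distribution}\}.
\]
The following comparison is a classical form of an inequality of \cite{FO24}.

\begin{lemma}\label{compare}
If $\Delta=\Delta_\lambda(\p)>0$, then $\Delta\leq\MI_\lambda(\p)\lesssim\Delta\ln(2eJ/\Delta)$.
\end{lemma}

Let $n_\Delta(\eps)$ be the least $n$ for which some test, possibly randomized, rejects with probability at most $0.1$ under every product distribution, and with probability at least $0.9$ whenever $\Delta_\lambda(\p)\geq\eps$. The test may use $I$, $J$, $\lambda$ and $\eps$. Define $n_{\MI}(\eps)$ in the same way, with $\MI_\lambda$ in place of $\Delta_\lambda$.

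The rate $N(\eps)$ has two forms. For $0<\lambda<2$, put $\gamma=\min(\lambda,1)$ and $Q=J^{2/\gamma-1}/(I\eps^{4/\lambda})$, and let $N=\max(N_1,N_2)$, where
\begin{equation}\label{low}
N_1=\frac{k^{1/\gamma-1/2}}{\eps^{1/\gamma}},\qquad
N_2=I^{1/\gamma}\min\{Q^{1/4},\,Q^{1/(4-\lambda)}\}.
\end{equation}
At $\lambda=1$ this is (\ref{known}). For $\lambda\geq2$, put
\[
r=\lfloor\lambda\rfloor,\qquad\theta=\lambda-r,\qquad
\kappa_1=\lambda+\frac{\theta(1-\theta)}{1+\theta},\qquad
\kappa_2=\lambda+\theta(1-\theta),
\]
and let $N=\max(N_3,N_4,N_5)$, where
\begin{equation}\label{high}
N_3=\frac{k^{1-1/\lambda}}{\eps},\qquad
N_4=k\left(\frac{1}{k\,\eps^{2/(1+\theta)}}\right)^{1/\kappa_1},\qquad
N_5=I\left(\frac{J^{\lambda-1}}{I\eps^2}\right)^{1/\kappa_2}.
\end{equation}
At integer $\lambda\geq2$, $N=N_3$. The first proposition limits what any test can do.

\begin{prop}\label{lower}
For every $\lambda>0$ there is $\eps_0\in(0,1/4]$ such that $n_\Delta(\eps)\gtrsim N(\eps)$ for all $I\geq J\geq2$ and $0<\eps\leq\eps_0$.
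\end{prop}

A test attaining this bound has three steps. Let $m=n/200$.
\begin{enumerate}
\item From disjoint parts of the sample, form row counts $\{K_i\}$, column counts $\{L_j\}$, a table $U$, and forty tables $V^{(0)},\dots,V^{(39)}$. The totals of these $43$ arrays are drawn as independent Poisson variables with mean $m$. Each pair tallied in a table $V^{(t)}$ takes its $X$ from one observation and its $Y$ from another. If the sample runs out, $H_0$ is accepted.
\item For a family $\omega$ of weight functions $\omega_\ell(h)\geq0$, indexed by the cells $\ell=(i,j)$, let
\[
T_\omega(U,V)=\sum_\ell\omega_\ell(S_\ell)\{(U_\ell-V_\ell)^2-S_\ell\},\qquad S_\ell=U_\ell+V_\ell.
\]
Put $\hat\beta_\ell=(1+K_i)(1+L_j)/m$ and $\nu=\max(\lambda,1)$. If $\lambda<2$, use two families that do not depend on $h$:
\[
\omega^{(1)}_\ell=\hat\beta_\ell^{\,\nu-2},\qquad
\omega^{(2)}_\ell=\frac1{1+K_i}\left(\frac{1+L_j}{m}\right)^{\nu-2}.
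\]
If $\lambda\geq2$, use four families:
\begin{align*}
\omega^{(3)}_\ell(h)&=1_{[h=r]},&
\omega^{(4)}_\ell(h)&=\hat\beta_\ell^{\,\theta/2}1_{[h=r]},\\
\omega^{(5)}_\ell(h)&=\hat\beta_\ell^{\,(\theta-1)/2}1_{[h=r+1]},&
\omega^{(6)}_\ell(h)&=h^{\lambda-2}1_{[h>r]}.
\end{align*}
\item Reject $H_0$ if $T_\omega(U,V^{(0)})>\max_{1\leq t\leq39}T_\omega(V^{(t)},V^{(0)})$ for at least one family in use.
\end{enumerate}
Only cells with $S_\ell\geq2$ contribute to $T_\omega$, so the size of the table is never used.

\begin{prop}\label{upper}
Let $\lambda>0$. The test above has level at most $0.1$ for every $n$. There is a constant $C$, depending only on $\lambda$, such that its power is at least $0.9$ whenever $I\geq J\geq2$, $0<\eps\leq1$, $\Delta_\lambda(\p)\geq\eps$ and $n\geq CN(\eps)$.
\end{prop}

Together with Lemma \ref{compare}, these two propositions give the main result.

\begin{prop}\label{main}
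For every $\lambda>0$, all $I\geq J\geq2$ and all $0<\eps\leq\eps_0$,
\[
n_\Delta(\eps)\asymp N(\eps)\qquad\text{and}\qquad
N(\eps)\lesssim n_{\MI}(\eps)\lesssim N\!\left(\frac{\eps}{\ln(J/\eps)}\right).
\]
\end{prop}

\section{Comparisons}

Fix $\eps\leq\eps_0$ and let $k$ grow. By (\ref{low}) and (\ref{high}), $N$ is of order $k^{e_{\rm sq}}$ for square tables and of order $k^{e_{\rm two}}$ for tables with two columns, where
\[
e_{\rm sq}=\begin{cases}1/\gamma-1/2,&\lambda<2,\\ 1-1/\kappa_1,&\lambda\geq2,\end{cases}
\qquad
e_{\rm two}=\begin{cases}1/\gamma-1/(4-\lambda),&\lambda<2,\\ 1-1/\kappa_2,&\lambda\geq2.\end{cases}
\]
Every other shape lies between these two. By Proposition \ref{main}, the exponents are exact for both $n_\Delta$ and $n_{\MI}$. Table \ref{table} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccccccc|}\hline
$\lambda$&$1/2$&$1$&$3/2$&$2$&$5/2$&$3$&$7/2$&$4$\\ \hline
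$e_{\rm sq}$&$3/2$&$1/2$&$1/2$&$1/2$&$5/8$&$2/3$&$8/11$&$3/4$\\
$e_{\rm two}$&$12/7$&$2/3$&$3/5$&$1/2$&$7/11$&$2/3$&$11/15$&$3/4$\\ \hline
\end{tabular}
\caption{Exponent of $k=IJ$ in the Optimal Sample Size, $\eps$ Fixed}\label{table}
\end{table}

Three conclusions follow from the formulas.
\begin{enumerate}
\item At every order, $N\geq\sqrt{IJ}/\eps$, with equality at $\lambda=2$. At every other order, $e_{\rm two}>1/2$. Thus the order used in the simulations of \cite{ZZ22} is the only one with the square-root rate for all shapes.
\item For $\lambda\geq2$, the shape is irrelevant exactly when $\lambda$ is an integer. Otherwise $1-1/\lambda<e_{\rm sq}<e_{\rm two}$.
\item Detection with $n=o(IJ)$ is possible for all shapes exactly when $e_{\rm two}<1$, that is, when $\lambda>3-\sqrt5$.
\end{enumerate}

The normal test falls short of the optimum even on a fixed table. To describe it, let $T_A(\p)$ be the sum of the entropies of the escorts of the two marginals, minus the entropy of $\p^*$. Let $T_B=\MI_\lambda-T_A$, and let $\sigma_A^2(\p)$ be the delta-method variance of $T_A$. With $\hat\p$ the empirical distribution, put $Z_A=\sqrt n\,T_A(\hat\p)/\sigma_A(\hat\p)$ and $Z_B=\sqrt n\,T_B(\hat\p)/\sigma_A(\hat\p)$. The test rejects when $|Z_{AB}|=\max(|Z_A|,|Z_B|)$ exceeds the normal quantile $z_{\alpha/2}$.

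\begin{prop}\label{normal}
Fix $\lambda\neq1$, $I\geq3$, $J\geq2$, and a product distribution $\p_0$ with positive entries and $\sigma_A(\p_0)>0$. If $\eps_n>0$ and $n\eps_n^2\to0$, then for all large $n$ there are distributions $\p_n$, with the marginals of $\p_0$ and with $\MI_\lambda(\p_n)\geq\Delta_\lambda(\p_n)\geq\eps_n$, under which $\Prob(|Z_{AB}|>z_{\alpha/2})\to\alpha$.
\end{prop}

On a fixed table with $\lambda>1$, the optimal sample size $n_\Delta$ is of order $\eps^{-1}$. Proposition \ref{normal} shows that $o(\eps^{-2})$ observations are not enough for the normal test.

\section{Remarks}

The role of the fractional part can be described informally. In a sparse table, the number of cells containing $h$ observations carries information about the $h$th powers of the probabilities, and $h$ is an integer. The escort depends on the $\lambda$th powers. When $r<\lambda<r+1$, cells of a suitable intermediate size can hold a fixed share of the escort mass and remain hidden at both neighboring integers. Their $r$-fold coincidences are lost among those of many lighter cells. Their $(r+1)$-fold coincidences either do not occur, which gives $N_4$, or are lost among those of a few heavier rows, which gives $N_5$.

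Several of the tools are borrowed. Paired random signs come from \cite{P08}. Heavy rows that conceal light ones are used at order one by \cite{DK16} and \cite{SST25}. The enlarged corner resembles a construction of \cite{AOST17}. The summand $(U-V)^2-U-V$ is that of \cite{CDVV14}. Weights learned from add-one marginal counts appear in \cite{S26} and, as a splitting of cells, in \cite{DK16}. Calibration by simulated copies goes back to \cite{D57}. \cite{Dan26} combines two integer-order tests to handle a non-integer norm for random graphs. The main new ingredients here are the constructions for $N_4$ and $N_5$ and the weights that match them.

The lower bound also applies to positive tables with non-uniform marginals. Such tables are dense, both among all tables and among product tables, and $\Delta_\lambda$ and the power of any test are continuous in $\p$. The restriction therefore costs at most a factor of two in $\eps$. In particular, at no order can the consistency proved by \cite{ZZ22} be made uniform in the size of the table, whatever test is used.

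Two matters are not settled. The bounds on $n_{\MI}$ differ by a power of $\ln(J/\eps)$. Also, the constants have not been optimized, so the test of Section 2 establishes a rate and is not offered as a finished procedure for small samples.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{compare}]
Mutual information is the least Kullback--Leibler divergence from $\p^*$ to a product distribution, and this divergence dominates $H^2$. This gives the first inequality.

For the second, let $u\otimes v$ attain $\Delta\leq2$. Let $u'$ be the row marginal of $\p^*$, and let $v'_j=(1-\Delta/2)v_j+\Delta/(2J)$. Then $H^2(u,u')\leq\Delta$ and $H^2(v,v')\leq\|v-v'\|_1\leq\Delta$. Hence $\mathbf q=u'\otimes v'$ satisfies $H^2(\p^*,\mathbf q)\leq9\Delta$ and $\p^*\leq(2J/\Delta)\mathbf q$. Apply the elementary bound $z\ln z-z+1\lesssim(1+\ln_+z)(\sqrt z-1)^2$ with $z=p^*_{i,j}/q_{i,j}$, multiply by $q_{i,j}$, and sum.
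\end{proof}

\subsection*{The lower bound}

For a nonzero nonnegative matrix $a$, let $\Delta_\lambda(a)$ be the value at the distribution proportional to $a$. A \emph{Poisson table} with mean $a$ has independent Poisson entries, conditionally on $a$ if $a$ is random.

\begin{lemma}\label{separate}
Let $A=\{a_{i,j}^{\lambda/2}\}$, with rows $A_i$, and let $F=\sum_i\|A_i\|^2$. Suppose that some rows of $a$, called reference rows, are multiples of a positive vector $w$. Let $F_0$ be their contribution to $F$. Let $G$ be the sum of the squared distances from all the $A_i$ to the line spanned by $\{w_j^{\lambda/2}\}$. Then
\[
\Delta_\lambda(a)\geq F^{-2}\sum(\text{$2\times2$ minor of $A$})^2\geq F_0G/F^2.
\]
The first inequality does not require reference rows.
\end{lemma}

\begin{proof}
Let $e_1\geq e_2\geq\cdots$ be the eigenvalues of $AA^\top/F$, which sum to one. For a product $\mathbf q$, the matrix $\sqrt{\mathbf q}$ has rank one and unit norm, so its inner product with $A/\sqrt F$ is at most $\sqrt{e_1}$. Therefore
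\[
\Delta_\lambda(a)\geq2-2\sqrt{e_1}\geq1-e_1\geq\sum_{s<t}e_se_t
=F^{-2}\sum_{i<i'}\big(\|A_i\|^2\|A_{i'}\|^2-\langle A_i,A_{i'}\rangle^2\big).
\]
By Lagrange's identity, the last sum is the sum of the squared minors. The pairs containing exactly one reference row contribute $F_0G$.
\end{proof}

\begin{lemma}\label{reduce}
Let $a^0$ and $a^1$ be random nonnegative matrices whose totals are at least $m>0$. Suppose that $a^0$ has rank one, that $\Prob(\Delta_\lambda(a^1)\geq\eps')\geq0.4$, and that the two Poisson tables are within total variation distance $0.1$. Then $n_\Delta(\eps')\geq m/100$.
\end{lemma}

\begin{proof}
Suppose that a test succeeds with $1\leq n<m/100$. Put the observations of a Poisson table in random order and apply the test to the first $n$, accepting if there are fewer. By Chebyshev's inequality, there are fewer with probability at most $4/m\leq0.04$. The rejection probability is at most $0.1$ under $a^0$ and at least $0.4\times0.96\times0.9>0.2$ under $a^1$. This is a contradiction.
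\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $\eps\leq1/4$. For each term $N_t$ that is not already dominated, matrices $a^0$ of rank one and $a^1$ are constructed. They share deterministic reference rows and have the following properties, in which $F$, $F_0$ and $G$ refer to $a^1$.
\begin{enumerate}
\item[(i)] Both totals are $\gtrsim N_t$.
\item[(ii)] $\E F\lesssim F_0$, and $G\gtrsim\eps F_0$ with probability at least $1/2$.
\item[(iii)] For $0<\eta\leq1$, the Poisson tables with means $\eta a^0$ and $\eta a^1$ satisfy $H^2\lesssim\eta$.
\end{enumerate}
These properties suffice. By (ii), Markov's inequality and Lemma \ref{separate}, $\Delta_\lambda(\eta a^1)\geq c\eps$ with probability at least $0.4$, for some $c=c(\lambda)\leq1$. Total variation is at most $H$, so Lemma \ref{reduce} with a small constant $\eta$ gives $n_\Delta(c\eps)\gtrsim N(\eps)\gtrsim N(c\eps)$. Take $\eps_0=c/4$.

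To verify (iii), recall that $H^2\leq\chi^2$, that $1+\chi^2$ is multiplicative over independent components, and that $H^2$ is subadditive over them. If $P_f$ is the law of independent Poisson variables with mean vector $f$, then
\begin{equation}\label{identity}
\sum\frac{P_fP_g}{P_v}=\exp\Big\{\sum_j\frac{(f_j-v_j)(g_j-v_j)}{v_j}\Big\}.
\end{equation}
Except for $N_3$, the first $I_0=\lfloor I/2\rfloor$ rows are called active and are drawn independently. The other rows are the reference rows.

\medskip\noindent\emph{Preparation for $\lambda<2$.}
Let $w_0=J^{-1/\gamma}$. Set every $w_j=w_0$, except that $w_J=1$ if $\lambda<1$ and $J\geq3$. Then $|w|=\sum w_j\asymp1$ and $W=\sum w_j^\lambda\asymp Jw_0^\lambda$. Form $J_0\asymp J$ disjoint pairs of columns of weight $w_0$. Let $\zeta$ equal $(1,-1)$ or $(-1,1)$ on each pair, independently and with equal probabilities, and zero elsewhere.

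Given $x>0$, let every reference row be $xw$, except that one of them is $I^{1/\lambda}xw$ if $\lambda<1$. Their total is $\gtrsim I^{1/\gamma}x$, and $F_0\asymp Ix^\lambda W$.

For $0<\tau\leq1$, a row $yw(1+\tau\zeta)$, with the product taken entrywise, contributes $\lesssim y^\lambda W$ to $F$. Comparing the two entries in each pair shows that it contributes $\gtrsim\tau^2y^\lambda W$ to $G$. Since $\sum w_j\zeta_j=0$, identity (\ref{identity}) gives, for $t>0$,
\begin{equation}\label{cosh}
\sum\frac{(\E P_{yw(1+\tau\zeta)}-P_{yw})^2}{P_{tw}}
=e^{|w|(y-t)^2/t}\big\{\cosh^{J_0}(2w_0y^2\tau^2/t)-1\big\}.
\end{equation}

\medskip\noindent\emph{The term $N_1$.}
Take $x=N_1I^{-1/\gamma}$. Let $(y,\tau)=(x,\sqrt\eps)$ if $\lambda\geq1$, and $(y,\tau)=(\eps^{1/\lambda}x,1)$ if $\lambda<1$. An active row is $yw$ in $a^0$ and $yw(1+\tau\zeta)$ in $a^1$. Since $y\leq x$ and $\tau^2y^\lambda=\eps x^\lambda$, (i) and (ii) hold. Also $w_0y\tau^2=k^{-1/2}$. Formula (\ref{cosh}), with both $y$ and $t$ replaced by $\eta y$, gives
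\[
1+\chi^2=\cosh^{I_0J_0}(2\eta k^{-1/2})\leq e^{\eta^2}.
\]

\medskip\noindent\emph{The term $N_2$.}
If $J^{2/\gamma-1}>I$, then $\lambda<1$ and
$N_2\leq(I/\eps)^{1/\lambda}(J^{2/\lambda-1}/I)^{1/2}=N_1$.
So assume $J^{2/\gamma-1}\leq I$, and take
\[
x=N_2I^{-1/\gamma},\qquad y=\eps^{1/\lambda}x\leq1,\qquad\pi=\tfrac12\min(1,x^\lambda).
\]
Then $x^4=2\pi Q$, and hence $Jw_0^2y^4=2\pi/I$.

With probability $\pi$, an active row is $w$ in both matrices. Otherwise it is $yw$ in $a^0$ and $yw(1+\zeta)$ in $a^1$. Then $\E F\lesssim F_0+I(\pi+y^\lambda)W\lesssim F_0$. With probability at least $1/2$, at least half of the active rows are of the second kind. Thus (i) and (ii) hold.

After scaling, the null law of an active row is at least $\pi P_{\eta w}$. By (\ref{cosh}), the $\chi^2$ divergence for one row is at most
\[
\pi^{-1}e^{|w|}\{\exp(2\eta^2J_0w_0^2y^4)-1\}\lesssim\eta^2/I.
\]
This gives (iii).

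\medskip\noindent\emph{The term $N_3$.}
Let $b=N_3/k$, $u=(I^{1/\lambda},1,\dots,1)$, $w=(J^{1/\lambda},1,\dots,1)$ and $a^0_{i,j}=bu_iw_j$. The corner entry is $1/\eps$. Multiply it by $1+\sqrt\eps$ to obtain $a^1$. By (\ref{identity}), $1+\chi^2=e^\eta$ after scaling. With rows $2,\dots,I$ as reference rows, $F\asymp F_0\asymp kb^\lambda$ and
\[
G=kb^\lambda\{(1+\sqrt\eps)^{\lambda/2}-1\}^2\,\frac{J-1}{2J-1}\gtrsim\eps F_0.
\]

\medskip\noindent\emph{Preparation for $N_4$ and $N_5$.}
For $t=4,5$, it is enough to treat the case $N_t\geq10N_3$, which forces $\theta>0$. Put $b=N_t/k$ and $M=kb^\lambda$. Then
\[
\eps M\geq\eps^2M\geq\eps^\lambda M=(N_t/N_3)^\lambda\geq100.
\]
All entries of the reference rows equal $b$. Thus (i) holds and $F_0\asymp M$. Write $\phi_h(z)=e^{-z}z^h/h!$. By Chebyshev's inequality, a binomial variable with mean at least $8$ is at least half its mean with probability at least $1/2$.

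\medskip\noindent\emph{The term $N_4$.}
The definition of $N_4$ says that $\eps^2M^{1+\theta}b^{\theta(1-\theta)}=1$. Set
\[
y=(\eps M)^{-1/(1-\theta)},\qquad\pi=\eps(b/y)^\lambda.
\]
Then $(y^2/b)^\theta=\eps^2M$, so $b\leq y^2\leq y\leq1$ and $\pi\leq1/4$. Substitution gives
\begin{equation}\label{balance}
k\pi y^\lambda=\eps M,\quad k\pi y^{r+1}=1,\quad k\pi^2(y^2/b)^r=1,\quad
kb^{r+1}\leq My^{2-2\theta}\leq1.
\end{equation}
In $a^0$, all active entries equal $b+\pi y$. In $a^1$, they are independently $b+y$ with probability $\pi$, and $b$ otherwise.

By (\ref{balance}), $\E F\lesssim M$. Split each active row into $\lfloor J/2\rfloor$ pairs of cells. A pair with exactly one raised entry contributes at least $\{(b+y)^{\lambda/2}-b^{\lambda/2}\}^2/2\geq y^\lambda/2$ to $G$. The number of such pairs is binomial, with mean at least $k\pi/9\geq\eps M/9\geq8$. Hence $G\gtrsim k\pi y^\lambda=\eps M$ with probability at least $1/2$, which proves (ii).

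Let $P^0$ and $P^1$ be the laws of one active count after scaling. For $h\leq r$, put $h'=\max(h,2)\leq r$. The two Poisson means have the same expectation, so Taylor's theorem gives
\[
|P^1(h)-P^0(h)|\leq\pi\eta^2y^2\sup_{0\leq z\leq2\eta y}|\phi_h''(z)|\lesssim\pi(\eta y)^{h'}.
\]
Since $P^0(h)\gtrsim(\eta b)^h$, it follows from (\ref{balance}) that
\[
\frac{\{P^1(h)-P^0(h)\}^2}{P^0(h)}\lesssim\eta^2\pi^2(y^2/b)^{h'}\leq\frac{\eta^2}{k}.
\]
Under either law, a count above $r$ has probability $\lesssim\eta^{r+1}(b^{r+1}+\pi y^{r+1})\lesssim\eta^2/k$. Therefore $H^2(P^0,P^1)\lesssim\eta^2/k$, and summing over the cells proves (iii).

\medskip\noindent\emph{The term $N_5$.}
Let $x=Jb=N_5/I$. Then $M=IJ^{1-\lambda}x^\lambda$ and $\eps^2Mx^{\theta(1-\theta)}=1$, so $x\leq1$. Set
\[
y=(x^\theta/J)^{1/2}\leq1,\qquad
\pi=\frac{\eps M}{Iy^\lambda}=\eps J^{1-\lambda/2}x^{\lambda(1-\theta/2)}\leq\frac14.
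\]
An active row has total $1$ with probability $x^\lambda/4$. It is a \emph{signal} row, with total $y$, with probability $\pi$. Otherwise it has total $x$. In $a^0$, every row is constant. In $a^1$, each signal row puts its whole total in one uniformly chosen column, and the other rows are constant.

Here $\E F\lesssim Ix^\lambda J^{1-\lambda}+I\pi y^\lambda\lesssim M$. Each signal row contributes $y^\lambda(1-1/J)$ to $G$. The number of signal rows is binomial with mean $I_0\pi\geq\eps M/3\geq8$. This proves (ii).

After scaling, the total count of an active row has the same law $P$ under both matrices, and $P(h)\gtrsim\eta^hx^{\min(h,\lambda)}/h!$. Given a total $h\geq1$, the null law of the row is the uniform multinomial. The alternative law mixes this multinomial with the law that puts all $h$ observations in one random column. The latter has weight $\pi\phi_h(\eta y)/P(h)$, and its $\chi^2$ divergence from the multinomial is $J^{h-1}-1$. For one row, therefore,
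\[
\chi^2=\sum_{h\geq2}\frac{\pi^2\phi_h(\eta y)^2}{P(h)}(J^{h-1}-1)
\lesssim\frac{\eta^2\pi^2}{J}\sum_{h\geq2}\frac{x^{\theta h-\min(h,\lambda)}}{h!}.
\]
Over the integers, the exponent of $x$ is smallest at $h=r$ and $h=r+1$, where it equals $-(1-\theta)r$. Hence
\[
\chi^2\lesssim\eta^2\pi^2J^{-1}x^{-(1-\theta)r}=\eta^2\eps^2J^{1-\lambda}x^{\kappa_2}=\eta^2/I,
\]
which proves (iii).
\end{proof}

\subsection*{The upper bound}

The number of observations requested by the test has mean $83m$ and variance $163m$. For $m\geq1$, it exceeds $200m$ with probability less than $0.05$. It is therefore enough to prove level $0.1$ and power $0.95$ with an unlimited supply of observations. All counts in Step 1 are then independent Poisson variables.

Let $p_{i,\cdot}$ and $p_{\cdot,j}$ be the marginals. For a cell $\ell=(i,j)$, put
\begin{gather*}
\rho_i=mp_{i,\cdot},\qquad w_j=p_{\cdot,j},\qquad\bar w_j=w_j+1/m,\\
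a_\ell=mp_{i,j},\qquad b_\ell=\rho_iw_j,\qquad\beta_\ell=(1+\rho_i)\bar w_j\geq b_\ell,\\
s_\ell=a_\ell+b_\ell,\qquad\delta_\ell=(a_\ell-b_\ell)/s_\ell,\qquad d_\ell=\delta_\ell^2s_\ell^\lambda.
\end{gather*}
Cells with $b_\ell=0$ are never observed and are omitted. The table $U$ has mean $a$, and each $V^{(t)}$ has mean $b$. Let
\[
R=\sum_i\rho_i^\lambda,\qquad W=\sum_jw_j^\lambda,\qquad M=RW=\sum_\ell b_\ell^\lambda,
\]
and let $D(\mathcal C)=\sum_{\ell\in\mathcal C}d_\ell$ for a set of cells $\mathcal C$. Finally, for a family $\omega$, put
\[
S_\ell=U_\ell+V^{(0)}_\ell,\qquad
\mu_\ell=\omega_\ell(S_\ell)S_\ell(S_\ell-1)\delta_\ell^2,\qquad\mu=\sum_\ell\mu_\ell.
\]

\begin{lemma}\label{power}
Let $\Gamma=10^5$ and $\sigma>0$. Suppose that
\begin{equation}\label{noise}
\E\sum_\ell\omega_\ell(S'_\ell)^2S'_\ell(S'_\ell-1)\lesssim\sigma^2
\end{equation}
for all Poisson variables $S'_\ell$ that are independent of $(K,L)$ and have means at most $\Gamma b_\ell$. Then, for a constant $C_1=C_1(\lambda)$, the family $\omega$ leads to rejection with probability at least $\Prob(\mu\geq C_1\sigma)-0.03$.
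\end{lemma}

\begin{proof}
Condition on $K$, $L$ and $S$. The cells remain independent, and $U_\ell-V^{(0)}_\ell$ is a sum of $S_\ell$ independent signs with mean $\delta_\ell$. Dropping the index, $(U-V^{(0)})^2-S$ has mean $S(S-1)\delta^2$ and variance
\[
2S(S-1)(1-\delta^4)+4S(S-1)(S-2)\delta^2(1-\delta^2).
\]
Thus $T=T_\omega(U,V^{(0)})$ has conditional mean $\mu$.

Let $\Sigma^2$ be the sum of $\omega_\ell(S_\ell)^2S_\ell(S_\ell-1)$ over the cells with $s_\ell\leq\Gamma b_\ell$. For these cells $\omega_\ell(S_\ell)(S_\ell-2)\leq\Sigma$, so they contribute at most $2\Sigma^2+4\Sigma\mu$ to the conditional variance of $T$. Any other cell has $1-\delta_\ell<2/\Gamma$ and contributes at most $32\mu_\ell^2/\Gamma$. The conditional variance is therefore at most
\[
2\Sigma^2+4\Sigma\mu+32\mu^2/\Gamma.
\]

By (\ref{noise}), $\E\Sigma^2\lesssim\sigma^2$. The same formulas with $\delta=0$ show that each of the $39$ comparison statistics has mean zero and variance $\lesssim\sigma^2$. Hence, for some $C_2$, all of them and $\Sigma$ are at most $C_2\sigma$ with probability at least $0.98$. Choose $C_1>2C_2$ large. When $\mu\geq C_1\sigma$ and $\Sigma\leq C_2\sigma$, Chebyshev's inequality bounds the conditional probability of $T<\mu/2$ by $0.01$. A union bound finishes the proof.
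\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Under $H_0$, the tables $U,V^{(1)},\dots,V^{(39)}$ are exchangeable given $K$, $L$ and $V^{(0)}$. Each of the at most four families then leads to rejection with probability at most $1/40$. This proves the level.

Now let $\Delta_\lambda(\p)\geq\eps$ and $m\geq\Lambda N$, where $\Lambda\geq1$ will be large. The escort of $b$ is a product, so
\[
\eps\leq\left\|\frac{a^{\lambda/2}}{\|a^{\lambda/2}\|}-\frac{b^{\lambda/2}}{\|b^{\lambda/2}\|}\right\|^2
\leq\frac{4\|a^{\lambda/2}-b^{\lambda/2}\|^2}{M}.
\]
Since $1-z^{\lambda/2}\lesssim1-z$ on $[0,1]$, each $(a_\ell^{\lambda/2}-b_\ell^{\lambda/2})^2$ is $\lesssim d_\ell$. Hence
\begin{equation}\label{signal}
\sum_\ell d_\ell\gtrsim\eps M.
\end{equation}

Two facts about the learned weights are needed. First, $\E(1+K_i)^t\lesssim(1+\rho_i)^t$ for $-2\leq t\leq1$. This follows from Jensen's inequality and $\E\{(K_i+1)(K_i+2)\}^{-1}\leq\min(1,\rho_i^{-2})$. The same holds for $L_j$, so $\E\hat\beta_\ell^{\,t}\lesssim\beta_\ell^t$.

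Second, call a cell \emph{accurate} if both $(1+K_i)/(1+\rho_i)$ and $(1+L_j)/(m\bar w_j)$ lie in $[1/C_3,C_3]$. By the inequalities of Markov and Chebyshev, an absolute constant $C_3$ makes each cell accurate with probability at least $0.995$. By Markov's inequality again, the accurate cells of any fixed set $\mathcal C$ carry at least half of $D(\mathcal C)$ with probability at least $0.99$.

In each case below there are a fixed set $\mathcal C$ with $D(\mathcal C)\gtrsim\eps M$, a family $\omega$ satisfying (\ref{noise}), a number $g>0$, and nonnegative functions $Z_\ell$ of $S_\ell$, with the following properties. Limits are taken as $\Lambda\to\infty$, uniformly in $I$, $J$, $\eps$, $m$ and $\p$.
\begin{enumerate}
\item[(a)] For $\ell\in\mathcal C$, $\E Z_\ell\asymp d_\ell$, and $\mu_\ell\gtrsim gZ_\ell$ if $\ell$ is accurate.
\item[(b)] $\sum_{\ell\in\mathcal C'}\Var Z_\ell=o(D(\mathcal C')^2)$ for $\mathcal C'\subseteq\mathcal C$ with $D(\mathcal C')\geq D(\mathcal C)/2$.
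\item[(c)] $g\eps M/\sigma\to\infty$.
\end{enumerate}
These properties suffice. Conditionally on $(K,L)$, apply Chebyshev's inequality to the sum of $Z_\ell$ over the accurate cells of $\mathcal C$. For large $\Lambda$, (a) and (b) give $\mu\gtrsim g\eps M$ with probability at least $0.98$. Then (c) and Lemma \ref{power} give power $0.95$.

\medskip\noindent\emph{The case $\lambda<2$.}
Put $\xi=(R/I)^{1/\lambda}$, $v=(W/J)^{1/\lambda}$ and $u=\xi v$, so that $M=ku^\lambda$. Convexity for $\lambda\geq1$, and subadditivity for $\lambda<1$, give $\xi\geq mI^{-1/\gamma}$ and $v\geq J^{-1/\gamma}$. Thus $m\geq\Lambda N$ and $k\geq J^2$ imply
\begin{equation}\label{condlow}
\eps^{1/\gamma}u\sqrt k\geq\Lambda,\qquad
\max(\xi^4,\xi^{4-\lambda})\geq\Lambda^2Q,\qquad
mv\geq\Lambda\eps^{-1/\lambda}.
\end{equation}
The last inequality gives $Jm^{-\lambda}\leq\Lambda^{-\lambda}\eps W$, and so $\sum\bar w_j^\lambda\lesssim W$.

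Let $\tau=(c_1\eps)^{1/\lambda}$. Discard the cells with $s_\ell\leq\max(\tau u,\ \tau\xi\bar w_j,\ \rho_i/m)$. Their contribution to $\sum d_\ell$ is at most
\[
\tau^\lambda M+\tau^\lambda R\sum_j\bar w_j^\lambda+RJm^{-\lambda}\lesssim(c_1+\Lambda^{-\lambda})\eps M.
\]
Fix $c_1=c_1(\lambda)$ small. By (\ref{signal}), for large $\Lambda$ the remaining cells contribute $\gtrsim\eps M\asymp k(\tau u)^\lambda$. Let $\mathcal C$ be either the remaining cells with $\rho_i>1$ or those with $\rho_i\leq1$, whichever contribute more.

In both cases take $Z_\ell=\delta_\ell^2s_\ell^{\lambda-2}S_\ell(S_\ell-1)$. Then $\E Z_\ell=d_\ell$. Treating $s_\ell\leq1$ and $s_\ell>1$ separately gives
\[
\Var Z_\ell=\delta_\ell^4s_\ell^{2\lambda-4}(4s_\ell^3+2s_\ell^2)\leq6d_\ell(\tau u)^{\lambda-2}+6d_\ell^{3/2}.
\]
By (\ref{condlow}), $\tau u\gtrsim\Lambda k^{-1/2}$. The sum in (b), divided by $D(\mathcal C')^2$, is therefore
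\[
\lesssim\{k(\tau u)^2\}^{-1}+\{k(\tau u)^\lambda\}^{-1/2}\lesssim\Lambda^{-2}+\Lambda^{-\lambda/2}.
\]
This proves (b).

If $\rho_i>1$ on $\mathcal C$, use $\omega^{(1)}$. Since $0\leq2\nu-2\leq\lambda$, the power mean inequality gives
\[
\sum_\ell\beta_\ell^{2\nu-4}b_\ell^2\leq\sum_\ell b_\ell^{2\nu-2}\leq ku^{2\nu-2}=:\sigma^2,
\]
so (\ref{noise}) holds. On $\mathcal C$, $\beta_\ell\leq2(b_\ell+\rho_i/m)\leq4s_\ell$. An accurate cell thus has weight $\gtrsim s_\ell^{\nu-2}$, and (a) holds with $g=(\tau u)^{\nu-\lambda}$. As $\nu/\lambda=1/\gamma$,
\[
g\eps M/\sigma\asymp\tau^\nu u\sqrt k\gtrsim\Lambda.
\]

If $\rho_i\leq1$ on $\mathcal C$, use $\omega^{(2)}$. Condition (\ref{noise}) holds because
\[
\sum_i\frac{\rho_i^2}{(1+\rho_i)^2}\sum_j\bar w_j^{2\nu-4}w_j^2\leq\min(I,R)\,Jv^{2\nu-2}=:\sigma^2.
\]
An accurate cell of $\mathcal C$ has weight $\gtrsim\bar w_j^{\nu-2}\geq(\tau\xi)^{2-\nu}s_\ell^{\nu-2}$. So (a) holds with $g=(\tau\xi)^{2-\nu}(\tau u)^{\nu-\lambda}$. By (\ref{condlow}),
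\[
(g\eps M/\sigma)^2\asymp k\tau^4v^2\max(\xi^4,\xi^{4-\lambda})
\gtrsim\max(\xi^4,\xi^{4-\lambda})/Q\geq\Lambda^2.
\]

\medskip\noindent\emph{The case $\lambda\geq2$.}
Put $\bar b=m/k$ and $x=\min(1,m/I)$. Convexity gives $R\geq I(m/I)^\lambda$, $W\geq J^{1-\lambda}$ and $M\geq k\bar b^\lambda$. Hence $m\geq\Lambda N$ implies
\begin{equation}\label{condhigh}
\eps M^{1/\lambda}\geq\Lambda,\qquad
\eps^2M^{1+\theta}\bar b^{\,\theta(1-\theta)}\geq\Lambda,\qquad
\eps^2Mx^{\theta(1-\theta)}\geq\Lambda.
\end{equation}
These come from $N_3$, $N_4$ and $N_5$ respectively, except that the third follows from the first when $x=1$. In particular $\eps M\geq\Lambda$. Also $m\geq J$, so $\sum\bar w_j^\lambda\lesssim W$.

For the variables in (\ref{noise}), $\Prob(S'_\ell=h)\lesssim b_\ell^h$ when $h\leq r+1$, and $\E(S_\ell'^{\,2\lambda-2}1_{[S'_\ell>r]})\lesssim b_\ell^\lambda+b_\ell^{2\lambda-2}$. The power mean inequality gives $\sum b_\ell^r\leq M\bar b^{-\theta}$ and $\sum\rho_i^r\leq Rx^{-\theta}$. So (\ref{noise}) holds with $\sigma^2$ equal to the last expression in each of the following lines:
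\begin{align*}
\omega^{(3)}:\quad&\textstyle\sum_\ell b_\ell^r\leq M\bar b^{-\theta},\\
\omega^{(4)}:\quad&\textstyle\sum_\ell\beta_\ell^\theta b_\ell^r\leq\sum_i(\rho_i^r+\rho_i^\lambda)\sum_j\bar w_j^\lambda\lesssim Mx^{-\theta},\\
\omega^{(5)}:\quad&\textstyle\sum_\ell\beta_\ell^{\theta-1}b_\ell^{r+1}\leq M,\\
\omega^{(6)}:\quad&\textstyle\sum_\ell(b_\ell^\lambda+b_\ell^{2\lambda-2})\lesssim M^{2-2/\lambda}.
\end{align*}
Let $s_0=\{\Lambda^{1/4}/(\eps M)\}^{1/(1-\theta)}$. The following four sets cover all cells. By (\ref{signal}), one of them can serve as $\mathcal C$.
\begin{enumerate}
\item \emph{Cells with $s_\ell\leq\min(1,s_0)$.} Use $\omega^{(3)}$, $Z_\ell=\delta_\ell^2s_\ell^\theta1_{[S_\ell=r]}$ and $g=s_0^{-\theta}$. Then (a) holds. Property (b) holds because $Z_\ell\leq1=o(\eps M)$. By (\ref{condhigh}),
\[
(g\eps M/\sigma)^2=\big\{\Lambda^{-\theta/2}\eps^2M^{1+\theta}\bar b^{\,\theta(1-\theta)}\big\}^{1/(1-\theta)}\geq\Lambda^{1/2}.
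\]
\item \emph{Cells with $s_\ell\leq1$ and $s_\ell^2\leq x^\theta\beta_\ell$.} Use $\omega^{(4)}$ and the same $Z_\ell$, so that (b) holds again. Since $\beta_\ell^{\theta/2}\geq x^{-\theta^2/2}s_\ell^\theta$, (a) holds with $g=x^{-\theta^2/2}$. Then
\[
(g\eps M/\sigma)^2=\eps^2Mx^{\theta(1-\theta)}\geq\Lambda.
\]
\item \emph{Cells with $s_0<s_\ell\leq1$ and $s_\ell^2>x^\theta\beta_\ell$.} Use $\omega^{(5)}$ and $Z_\ell=\delta_\ell^2s_\ell^{\theta-1}1_{[S_\ell=r+1]}$. Since $\beta_\ell^{(\theta-1)/2}\geq x^{\theta(1-\theta)/2}s_\ell^{\theta-1}$, (a) holds with $g=x^{\theta(1-\theta)/2}$. Property (b) holds because $Z_\ell\leq s_0^{\theta-1}=\Lambda^{-1/4}\eps M$. Again $(g\eps M/\sigma)^2=\eps^2Mx^{\theta(1-\theta)}\geq\Lambda$.
\item \emph{Cells with $s_\ell>1$.} Use $\omega^{(6)}$, $Z_\ell=\delta_\ell^2S_\ell^\lambda1_{[S_\ell>r]}$ and $g=1$. Then (a) holds, and $g\eps M/\sigma=\eps M^{1/\lambda}\geq\Lambda$. The Poincar\'e inequality for a Poisson variable $S$ with mean $s$ states that $\Var f(S)\leq s\E\{f(S+1)-f(S)\}^2$. It gives
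\[
\Var Z_\ell\lesssim\delta_\ell^4s_\ell^{2\lambda-1}\leq d_\ell^{2-1/\lambda}.
\]
The sum in (b) is thus $\lesssim D(\mathcal C')^{2-1/\lambda}$, and $D(\mathcal C')\gtrsim\Lambda$.
\end{enumerate}
Properties (a), (b) and (c) hold in every case.
\end{proof}

\subsection*{The remaining proofs}

\begin{proof}[Proof of Proposition \ref{main}]
The first statement combines Propositions \ref{lower} and \ref{upper}. Since $\MI_\lambda\geq\Delta_\lambda$, $n_{\MI}\geq n_\Delta$. The function $z\ln(2eJ/z)$ increases on $(0,2]$, so by Lemma \ref{compare}, $\MI_\lambda(\p)\geq\eps$ implies $\Delta_\lambda(\p)\gtrsim\eps/\ln(J/\eps)$. Apply Proposition \ref{upper}, noting that a constant factor in the argument changes $N$ by at most a constant factor.
\end{proof}

\begin{proof}[Proof of Proposition \ref{normal}]
Constants in this proof may depend on $\p_0$. The functions $T_A$ and $T_B$ are smooth near $\p_0$ and vanish at $\p_0$. Their sum has a minimum there, so their differentials on the simplex are opposite. The matrices with zero row and column sums form a space of dimension $(I-1)(J-1)\geq2$. Some nonzero matrix $\Xi$ in this space is therefore annihilated by both differentials.

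The ratios $\Xi_{i,j}/(\p_0)_{i,j}$ are not of the form $f_i+g_j$, since that would give $\sum\Xi_{i,j}^2/(\p_0)_{i,j}=0$. Hence some $2\times2$ minor of the entrywise power $(\p_0+t\Xi)^{\lambda/2}$ has a nonzero derivative at $t=0$. By Lemma \ref{separate}, $\Delta_\lambda(\p_0+t\Xi)\geq ct^2$ for some $c>0$ and all small $t$.

Take $\p_n=\p_0+(\eps_n/c)^{1/2}\Xi$. Both $T_A(\p_n)$ and $T_B(\p_n)$ are $O(\eps_n)=o(n^{-1/2})$. Under $\p_n$, the vector $\sqrt n(\hat\p-\p_n)$ converges to the centered normal law with the multinomial covariance of $\p_0$, and $\sigma_A(\hat\p)\to\sigma_A(\p_0)$ in probability. Expansion about $\p_n$ shows that $(Z_A,Z_B)$ converges in distribution to $(Z,-Z)$, with $Z$ standard normal. Thus $\Prob(|Z_{AB}|>z_{\alpha/2})\to\alpha$.
\end{proof}

\end{document}
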